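# OPTIMAL RATES OF CONVERGENCE FOR EQUIVARIANT ESTIMATORS OF THE CONDITIONAL MEDIAN

Claude

*Autonomous unpublished manuscript*

> A local median commutes with monotone transformations of the response. The local polynomial fits that attain Stone's rate $n^{-p/(2p+d)}$ for a $p$-smooth conditional median of $d$ variables do not. The cost of keeping this property is determined for all $p\ge1$ and $d\ge1$. Among estimators that commute with every continuous nondecreasing map, the optimal rate is $n^{-m/(3m+d-1)}$ with $m=\min(p,2)$, which is Stone's rate only when $p=1$. Among estimators that commute with every increasing bijection, the optimal exponent in $L^q$, $1\le q\le\infty$, is
> $$\min\Big\{\frac{p}{2p+d},\ \frac13,\ \frac{2+d/q}{4+d}\Big\}.$$
> Such estimators attain Stone's rate in $L^2$ if and only if $p\le d$, and at a point if and only if $p\le\min(d,2)$.

*Key words and phrases.* Conditional median, local median, equivariance, ranks, saturation, rate of convergence.

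**1. Introduction.** Consider a real response $Y$ and a $d$-dimensional covariate $X$, and write $\theta(x)$ for the median of $Y$ given $X=x$. Stone (1980, 1982) found that a regression function with $p$ derivatives can be estimated at the rate $n^{-p/(2p+d)}$ and no faster. Question 4 of Stone (1982) asks whether this rate can be achieved for $\theta$. Truong (1989) gave a positive answer for $p=1$, using the median of the responses observed near $x$. Chaudhuri (1991a, b) treated general $p$ by fitting local polynomials under absolute error loss.

The second answer gives up a basic property of the first. The median of $g(Y)$ is $g$ of the median of $Y$ whenever $g$ is increasing, and this is one of the main reasons for using medians [see Koenker (2005)]. A local median obeys the same rule. It gives the same answer from incomes as from log incomes, and it is unaffected by top-coding above its value. A local polynomial fit depends on the scale in which the response is recorded. Is the restriction $p=1$ in Truong's theorems peculiar to his estimator, or does it apply to every estimator that transforms as a median does?

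The answer depends on which transformations are allowed. If maps with flat pieces, such as top-coding, are included, then $p=1$ is exactly the limit. No estimator attains Stone's rate for any $p>1$, and smoothness beyond $p=2$ is of no use. If only changes of scale are included, that is, increasing bijections, then the ranks of the responses can be used to learn the level sets of $\theta$. Stone's rate then survives up to $p=d$ in $L^2$ and up to $p=\min(d,2)$ at a point. Beyond these limits two new rates appear. One is the cube root rate, which cannot be improved even for linear $\theta$. The other is caused by the extreme values of $\theta$ and makes the exponent depend on the norm, which does not happen in Stone's theory.

The closest earlier work concerns composite regression functions $g\circ u$. Rates in $L^2$ were obtained by entropy methods in Horowitz and Mammen (2007) and Baraud and Birgé (2014), and the $L^2$ upper bound below follows their idea after a reduction to ranks. Juditsky, Lepski and Tsybakov (2009) studied the uniform norm in Gaussian white noise, using thin windows perpendicular to the gradient of $u$. For Lipschitz $g$ and $1<p\le2$ their exponent is $p/(3p+d-1)$, which also occurs in level set estimation [Tsybakov (1997)]. The same exponent appears in Theorem 1, where it is forced by the class of estimators and holds in every $L^q$. The proofs of Theorems 2 and 3 show that when $g^{-1}$ is also Lipschitz and $d\ge2$, polynomially faster rates are possible, and they identify the exponent in all norms. Arias-Castro and Donoho (2009) analyzed particular median filters in the presence of edges. Minimax rates over the two classes of estimators considered here do not seem to have been studied.

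The results are stated in Section 2 and proved in Section 3.

**2. Statement of results.** Set $U=(-1,1)^d$ and fix $p\ge1$. Let $k$ be the largest integer less than $p$. Write $[u]_p$ for the largest Hölder constant, with exponent $p-k$, among the partial derivatives of $u$ of order $k$. Write $\|u\|_{(p)}$ for the maximum of $[u]_p$ and the uniform norms of the partial derivatives of orders $0,\dots,k$.

CONDITION 1. $\|\theta\|_{(p)}\le M_0$ on $U$.

The other two conditions are those of Truong (1989). They require no smoothness of either density and no moments.

CONDITION 2. On $U$, $X$ has a density lying between $M_1^{-1}$ and $M_1$.

CONDITION 3. For $x\in U$, $Y$ has a conditional density given $X=x$, and this density lies between $M_1^{-1}$ and $M_1$ on $(\theta(x)-\varepsilon_0,\theta(x)+\varepsilon_0)$.

Let $\mathcal P$ be the class of distributions satisfying these conditions. So that $\mathcal P$ is not degenerate, assume $M_0>0$, $M_1\ge2^{d+2}$ and $0<\varepsilon_0\le1/4$.

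Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample. An estimator is written $T(x;Y_1,\dots,Y_n)$, and it may depend on the $X_i$ in any measurable way. Consider the identity

$$T\big(x;g(Y_1),\dots,g(Y_n)\big)=g\big(T(x;Y_1,\dots,Y_n)\big).\tag{2.1}$$

Call $T$ *equivariant* if (2.1) holds for every increasing bijection $g$ of $\mathbf R$. Call $T$ a *generalized median* if it holds for every continuous nondecreasing $g$.

Throughout, "med" is the lower sample median, and the median of an empty set of responses is the first response in the sample. With this convention the generalized medians include kernel and nearest neighbor medians, weighted medians, iterated median filters and monotone median regression [Cryer, Robertson, Wright and Casady (1972)]. An equivariant estimator may, in addition, choose its neighborhoods from the ranks.

Fix a compact set $D\subset U$ with nonempty interior. The loss is either the absolute error at a given point of $D$ or the $L^q(D)$ norm of the error. Within a class of estimators, $a_n$ is *achievable* if some sequence in the class satisfies

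$$\lim_{c\to\infty}\limsup_n\sup_{P\in\mathcal P}P(\text{loss}>ca_n)=0.$$

It is a *lower rate* if $\liminf_n\inf_T\sup_{P\in\mathcal P}P(\text{loss}\ge ca_n)>0$ for some $c>0$, where $T$ ranges over the class. It is *optimal* if it has both properties.

For unit vectors $e,e'$ and numbers $0<\varepsilon\le\delta$, set

$$W(x,e,e')=\{z:\ \|z-x\|\le\delta,\ \ e\cdot(z-x)\ge-\varepsilon,\ \ e'\cdot(z-x)\le\varepsilon\},$$

$$\hat\theta_n(x)=\max_e\,\min_{e'}\ \operatorname{med}\{Y_i:X_i\in W(x,e,e')\}.\tag{2.2}$$

This is a generalized median. For $\varepsilon=\delta$ it is the ordinary local median.

THEOREM 1. *Set $m=\min(p,2)$ and $r=m/(3m+d-1)$. Among generalized medians the optimal rate is $n^{-r}$ pointwise and in $L^q$, $1\le q<\infty$, and it is $(n^{-1}\log n)^r$ in $L^\infty$. It is achieved by (2.2) with $\varepsilon$ equal to the rate and $\delta=\varepsilon^{1/m}$.*

For $1\le q\le\infty$, set

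$$r_q=\min\Big\{\frac{p}{2p+d},\ \frac13,\ \frac{2+d/q}{4+d}\Big\}.$$

Thus $r_\infty$ is Stone's exponent for smoothness $\min(p,d,2)$.

THEOREM 2. *Among equivariant estimators the optimal pointwise rate is $n^{-r_\infty}$. In $L^\infty$, $n^{-r_\infty}$ is a lower rate and $(n^{-1}\log n)^{r_\infty}$ is achievable. The latter is optimal if $\min(p,d)\le2$.*

THEOREM 3. *Let $1\le q<\infty$. Among equivariant estimators, $n^{-r_q}$ is a lower rate in $L^q$, and $n^{-r}$ is achievable for every $r<r_q$. If $q\le2$ or $\min(p,d)\le2$, then $n^{-r_q}$ itself is achievable and hence optimal.*

REMARK 1. For $p=d=2$, Truong's exponent is $1/4$, generalized medians reach $2/7$, and equivariant estimators reach Stone's exponent $1/3$ in every norm. For $p=d=3$, the first two exponents are $1/5$ and $1/4$. The equivariant exponent is then Stone's $1/3$ for $q\le9$, and it decreases to $2/7$ as $q\to\infty$.

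REMARK 2. The upper bounds need $\theta$ to be smooth only on some scale, which may be unknown. If $g(Y)$ is recorded in place of $Y$, then by (2.1) the estimate lies between $g(\theta(x)-\Delta)$ and $g(\theta(x)+\Delta)$, where $\Delta$ is the absolute error on the original scale. In Theorem 1, $g$ may include censoring.

REMARK 3. The lower bounds use the freedom that Condition 3 leaves to the conditional density. In Theorem 1 the errors can be taken independent of $X$. Finite smoothness of the density moves the cube root barrier but does not remove it. Suppose that on the interval in Condition 3 the conditional densities have $(s)$-norm at most a sufficiently large constant, where $s>0$. Then for $q\le2$ the optimal equivariant rate is obtained by replacing $1/3$ by $(1+s)/(3+2s)$ in $r_q$. This is verified in the proof of Theorem 3.

REMARK 4. The exponent is determined in all cases. When $\min(p,d)>2$, the bounds leave a factor $n^{o(1)}$ undetermined for $2<q<\infty$, and a logarithmic factor for $q=\infty$. The estimators in Theorems 2 and 3 use the constants in the conditions and involve exhaustive searches. No claim is made about their computational cost.

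**3. Proofs.** The letters $c$ and $C$ denote positive constants that do not depend on $n$, on $P\in\mathcal P$ or on the point of estimation. The relation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. Lebesgue measure is written $|S|$, and $n$ is always large. A function has *slopes in* an interval if all its difference quotients lie there. Condition 1 for $p$ implies the same condition, with another constant, for any smaller order.

PROOF OF THEOREM 1. Set $\delta=\varepsilon^{1/m}$ and $b=n\varepsilon^3\delta^{d-1}$. The two stated choices of $\varepsilon$ give $b=1$ and $b=\log n$. For the upper bound it will be shown that, for $x_0\in D$,

$$P\Big(\sup_{\|x-x_0\|\le\varepsilon}|\hat\theta_n(x)-\theta(x)|>(C+s)\varepsilon\Big)\le Ce^{-cbs^2},\qquad1\le s\le\varepsilon_0/\varepsilon.\tag{3.1}$$

Write $\nabla\theta(x_0)=ae^*$ with $a\ge0$ and $\|e^*\|=1$; if $p=1$, take $a=0$. For $\|x-x_0\|\le\varepsilon$ and $\|z-x\|\le\delta$,

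$$\theta(z)=\theta(x)+ae^*\cdot(z-x)+O(\varepsilon).$$

Hence $\theta\le\theta(x)+C\varepsilon$ on every $W(x,e,e^*)$, and $\theta\ge\theta(x)-C\varepsilon$ on every $W(x,e^*,e')$. Put $\xi_i=Y_i-\theta(X_i)$. By (2.2) and symmetry, it suffices to show that, with the required probability, more than half of the observations in every $W(x,e,e^*)$ satisfy $\xi_i\le s\varepsilon$.

For $j\ge0$, consider those $W=W(x,e,e^*)$ with $2^j\varepsilon\le\varepsilon+\delta\|e-e^*\|<2^{j+1}\varepsilon$. They lie in

$$S_j=\{z:\ \|z-x_0\|\le2\delta,\ |e^*\cdot(z-x_0)|\le2^{j+2}\varepsilon\}.$$

Within the ball of radius $\delta$ about $x$, $W$ contains the wedge $e\cdot(z-x)\ge0\ge e^*\cdot(z-x)$, whose volume is at least $c\|e-e^*\|\delta^d$. If $\delta\|e-e^*\|\le\varepsilon/2$, it also contains the slab $|e^*\cdot(z-x)|\le\varepsilon/2$. Thus $|W|\asymp|S_j|\asymp2^j\varepsilon\delta^{d-1}$. By Conditions 2 and 3,

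$$E\big[1_W(X)\big(1_{\{\xi\le s\varepsilon\}}-\tfrac12\big)\,\big|\,X\in S_j\big]\ge cs\varepsilon.$$

The sets $W$ form a Vapnik–Chervonenkis class whose index is bounded in terms of $d$. Over such a class, the empirical measure of $N$ observations deviates by more than $t$ with probability at most $Ce^{-Nt^2}$ [van der Vaart and Wellner (1996), Theorems 2.6.4 and 2.14.9]. Apply this to the observations in $S_j$, whose number is at least $cn|S_j|$ except with probability $e^{-cn|S_j|}$. The failure probability for index $j$ is then at most $C\exp(-c2^jbs^2)$. Summing over $j$ gives (3.1).

The pointwise bound is immediate. The $L^\infty$ bound follows by covering $D$ with $O(\varepsilon^{-d})$ balls. When $b=1$, the same covering with $s=\varepsilon_0/\varepsilon$ shows that the uniform error is at most $2\varepsilon_0$ with probability tending to one. The error truncated at $2\varepsilon_0$ has $q$th moment $O(\varepsilon^q)$ at every point, and this gives the $L^q$ bound.

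The lower bound rests on the following lemma. It is known in the theory of stack filters and ordinal aggregation [Wendt, Coyle and Gallagher (1986); Marichal (2002)].

LEMMA 1. *If $T$ is a generalized median, then for fixed $x,X_1,\dots,X_n$ the indicator of $\{T>t\}$ is a nondecreasing function of the indicators $1_{\{Y_i>t\}}$.*

PROOF. Choose $t'>t$ below each of the numbers $Y_1,\dots,Y_n,T$ that exceeds $t$. Apply (2.1) with $g=0$ on $(-\infty,t]$ and $g=1$ on $[t',\infty)$. This shows that $1_{\{T>t\}}$ is the value of $T$ at the vector of indicators. If $y\le y'$ are zero-one vectors, then

$$T(y)=1_{\{T(y+y')>3/2\}}\le1_{\{T(y+y')>1/2\}}=T(y').\qquad\square$$

Let $X$ be uniform on $U$. Let $\xi$ be independent of $X$, with density $2$ on $[-1/4,0]$ and $1$ on $(0,1/2]$. Say that $Y=\theta(X)+\xi$ has type 0 and that $Y=\theta(X)-\xi$ has type 1. Both types satisfy Conditions 2 and 3. With $s=\theta(z)-t$, the quantity $P(Y>t\mid X=z)-1/2$ equals $\max(s,2s)$ for type 0 and $\min(s,2s)$ for type 1, in each case truncated to $[-1/2,1/2]$.

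Let $P_0$ and $P_1$ have types 0 and 1 and medians $\theta_0$ and $\theta_1$. Suppose that for a ball $B$ of radius $O(\delta)$,

$$\partial_1\theta_0\ge c,\qquad\theta_1\le\theta_0+\varepsilon1_B,\qquad\theta_1(x)=\theta_0(x)+\varepsilon.\tag{3.2}$$

Put $t=\theta_0(x)+\varepsilon/2$ and $\pi_i(z)=P_i(Y>t\mid X=z)$. Since $\min(s+\varepsilon,2s+2\varepsilon)\le\max(s,2s)$ for $|s|\ge2\varepsilon$, the function $(\pi_1-\pi_0)_+$ vanishes outside $\{z\in B:|\theta_0(z)-t|\le2\varepsilon\}$. This set has volume $O(\varepsilon\delta^{d-1})$. On it, $(\pi_1-\pi_0)_+\le2\varepsilon$ and $1/4\le\pi_0\le3/4$. Define $P^*$ by

$$\frac{dP^*}{dP_0}=1+\frac{(\pi_1-\pi_0)_+}{\pi_0(1-\pi_0)}(X)\,\big(1_{\{Y>t\}}-\pi_0(X)\big),\tag{3.3}$$

with $0/0=0$. Under $P^*$, $X$ is uniform and the conditional probability of $Y>t$ is $\max(\pi_0,\pi_1)$. Lemma 1 and a monotone coupling give

$$P_1(T(x)>t)\le P^*(T(x)>t).\tag{3.4}$$

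Also $\chi^2(P^*,P_0)\lesssim\varepsilon^3\delta^{d-1}=b/n$. Choose $\varepsilon$ so that $b$ is a small constant. The $n$-fold products of $P^*$ and $P_0$ are then within $1/2$ in total variation, and so

$$P_0\big(|T(x)-\theta_0(x)|\ge\varepsilon/2\big)+P_1\big(|T(x)-\theta_1(x)|\ge\varepsilon/2\big)\ge\tfrac12.\tag{3.5}$$

Suppose that $p\le2$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in the unit ball and equal to one on the ball of radius $1/2$. Place $N\asymp\delta^{-d}$ disjoint balls of radius $A\delta$ in $D$, with centers $z_j$, and set

$$\theta(z)=cz_1+\varepsilon\sum_j\omega_j\chi\big((z-z_j)/(A\delta)\big),\qquad\omega_j\in\{0,1\},$$

where $cz_1$ is a small multiple of the first coordinate. Condition 1 holds if the constant $A$ is large. Choose the $\omega_j$ and the type by independent fair coins. If $\|x-z_j\|\le A\delta/2$, then changing $(\omega_j,\text{type})$ from $(0,0)$ to $(1,1)$ gives a pair satisfying (3.2). By (3.5), the average probability of an error of at least $\varepsilon/2$ at $x$ is at least $1/8$.

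Suppose that $p>2$. Choose the type $\omega$ by a fair coin and set

$$\theta(z)=\beta_0+\beta\cdot z-\omega\kappa\|z\|^2.$$

Here $(\beta_0,\beta)$ is uniform on a fixed small box near the origin on which $\beta_1\ge c$, and $\kappa$ is a small constant. If $\theta_0$ has $\omega=0$, then $\theta_1=\theta_0+\varepsilon-\kappa\|z-x\|^2$ has the form with $\omega=1$, and (3.2) holds. The passage from $\theta_0$ to $\theta_1$ translates $(\beta_0,\beta)$ by $O(\kappa+\varepsilon)$, so it keeps at least half of the box inside the box. The average error probability is again at least $1/8$, now for every $x\in D$.

In both cases the expected volume of $\{x\in D:|T-\theta|\ge\varepsilon/2\}$ is bounded away from zero. This volume is bounded, so the $L^q$ lower bound follows. A single pair, with the perturbation centered at $x$, gives the pointwise lower bound.

For $L^\infty$, take $\theta_0$ to be the linear function $cz_1$. Take $N\asymp\delta^{-d}$ alternatives of the kind just used, satisfying (3.2) at points of $D$ with disjoint balls $B$. The perturbations in (3.3) have disjoint supports. Hence the average of the corresponding $N$ product measures has $\chi^2$ divergence at most $e^{Cb}/N$ from the product of $P_0$. This tends to zero if $b=c\log n$ with $c$ small. Let $F$ be the event that $T>\theta_0+\varepsilon/2$ at one of the $N$ points. By (3.4), if the uniform error is below $\varepsilon/2$ with probability at least $1/2$ under each alternative, then $P_0(F)\ge1/2-o(1)$. This proves Theorem 1. $\square$

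PROOF OF THEOREM 2. The lower bounds for Theorems 2 and 3 are proved together. In regression with uniform design and standard normal errors, over a ball in $\|\cdot\|_{(p)}$, the rate $n^{-p/(2p+d)}$ is a lower rate for arbitrary estimators, pointwise and in $L^q$. In $L^\infty$ the same holds for $(n^{-1}\log n)^{p/(2p+d)}$ [Stone (1980, 1982); see also Tsybakov (2009), Chapter 2]. This accounts for the first term of $r_q$.

Now fix $u$ with $\|u\|_{(p)}\le M_0$, let $g$ have slopes in $[1/2,3/2]$, and set

$$Y=g^{-1}\big(g(u(X))+\xi\big),$$

where $X$ is uniform and $\xi$ is an independent standard normal variable. This distribution belongs to $\mathcal P$, and its conditional median is $u$ for every $g$. If $T$ is equivariant, then

$$|T(x;Y_1,\dots,Y_n)-u(x)|\ge\tfrac23\,\big|T(x;g(Y_1),\dots,g(Y_n))-g(u(x))\big|.$$

The pairs $(X_i,g(Y_i))$ follow a normal regression model with regression function $g\circ u$. Every lower rate for that problem, with $u$ known and $g$ unknown, is therefore a lower rate for equivariant estimators.

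First let $u$ be a small multiple of the first coordinate. The problem then contains one-dimensional Lipschitz regression. Averaging an estimator over the other coordinates of a cube in $D$ does not increase its $L^q$ loss on that cube. This gives the lower rate $n^{-1/3}$, and $(n^{-1}\log n)^{1/3}$ in $L^\infty$.

Next take $u(z)=c\|z-x_0\|^2$, and compare $g(t)=t$ with $g(t)=t+(\varepsilon-|t|)_+/2$. The two regression functions differ by at most $\varepsilon/2$, and only on a ball of radius $O(\sqrt\varepsilon)$. They differ by at least $\varepsilon/4$ on a ball of comparable radius. The Kullback–Leibler divergence is $O(n\varepsilon^{2+d/2})$, which is bounded for $\varepsilon=n^{-2/(4+d)}$. The two-point method gives the lower rate $\varepsilon$ at $x_0$. For $x_0$ interior to $D$ it gives $\varepsilon^{1+d/(2q)}$ in $L^q$. This is the third term of $r_q$, and all the stated lower bounds follow.

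*Reduction to ranks.* Fix a positive integer $J$, and set $\Omega_j=[-j,j]^d$ and $\Omega=\Omega_{J+2}$. Cover $D$ by finitely many cubes, so small that their concentric $(J+2)$-fold enlargements lie in $U$ and $\theta$ varies by at most $\varepsilon_0/(8M_1^2)$ on each enlargement. It suffices to treat one cube, which is dilated to $\Omega_1$.

With probability tending to one, at least $cn$ covariates fall in $\Omega$. Keep the first $\lfloor cn\rfloor$ such observations, and return $Y_1$ if there are too few. It can thus be assumed that $X\in\Omega$, with density bounded away from zero and infinity. The sample will be split into a fixed number of independent parts, each of size $\asymp n$.

Let $H$ be the distribution function of $Y$. Its median lies in the range of $\theta$. Within $\varepsilon_0/2$ of that median, all the conditional densities, and hence $H'$, lie in $[M_1^{-1},M_1]$. Put $\mu=H\circ\theta$ and $c_0=\varepsilon_0/(8M_1)$. Then $|\mu-1/2|\le c_0$, and $H^{-1}$ is Lipschitz within $4c_0$ of $1/2$.

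Let $\hat H$ be the empirical distribution function of the first part of the sample. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup|\hat H-H|\le\zeta:=n^{-1/2}\log n$ with probability tending to one. Condition on such a first part, and set $Z_i=\hat H(Y_i)$ for the remaining observations.

Given an estimator $\hat\mu$ based on the pairs $(X_i,Z_i)$, truncate it to $[1/2-c_0,1/2+c_0]$ and put $\hat\theta=\hat H^{-1}(\hat\mu)$. An increasing bijection leaves the $Z_i$ unchanged and commutes with order statistics, so $\hat\theta$ is equivariant. Also $|\hat\theta-\theta|\lesssim|\hat\mu-\mu|+\zeta$. It remains to estimate $\mu$.

Only two facts about this problem are used. First, for a known constant $L\ge1$, $\mu$ belongs to the class $\mathcal M$ of functions $g\circ u:\Omega\to[0,1]$ such that $\|u\|_{(p)}\le L$ and $g:\mathbf R\to\mathbf R$ has slopes in $[L^{-1},L]$. Second, for $t$ in any fixed bounded interval,

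$$P(Z\le\mu(x)+t\mid X=x)-\tfrac12=\alpha(x,t)\,t+O(\zeta),\qquad c\le\alpha\le C.\tag{3.6}$$

This holds because $|Z-H(Y)|\le\zeta$, and the conditional density of $H(Y)$ lies in $[M_1^{-2},M_1^2]$ near its median $\mu(x)$.

LEMMA 2. *Let $S\subset\Omega$, $f:S\to[0,1]$ and $n^{-1/3}\le t\le1$. Suppose that the average of $|\mu-f|$ over $S$ is at most a sufficiently small constant times $t$. Then, except with probability $2\exp(-cn|S|t^2)$, more than half of the observations in $S$ have $Z_i\le f(X_i)+t$, and more than half have $Z_i>f(X_i)-t$.*

PROOF. By (3.6), $P(Z\le f(x)+t\mid X=x)-1/2\ge ct-C|\mu(x)-f(x)|-C\zeta$. Hence $1_S(X)(1_{\{Z\le f(X)+t\}}-1/2)$ has mean at least $c|S|t$ and variance at most $C|S|$. Apply Bernstein's inequality. The other assertion is proved in the same way. $\square$

The next lemma is a standard exponential bound for minimum contrast estimators; compare Zhang (2006).

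LEMMA 3. *Let $\mathcal F$ be a finite family of functions on $S\subset\Omega$, bounded by a constant. Let $\hat f$ minimize $\sum_{X_i\in S}|Z_i-f(X_i)|$ over $\mathcal F$, and set $\Delta(f)=n\int_S(f-\mu)^2$. Then for $t>0$, with probability at least $1-e^{-t}$,*

$$\Delta(\hat f)\lesssim\min_{\mathcal F}\Delta(f)+n|S|\zeta^2+\log^+\sum_{\mathcal F}e^{-c\Delta(f)}+t.$$

PROOF. Set $R(f)=\sum_{X_i\in S}(|Z_i-f(X_i)|-|Z_i-\mu(X_i)|)$. Each summand is at most $|f-\mu|(X_i)$ in absolute value. Integrating (3.6) shows that its conditional mean lies between $c(f-\mu)^2-C\zeta^2$ and $C(f-\mu)^2+C\zeta^2$. Therefore, for a small constant $\lambda$,

$$Ee^{-\lambda R(f)}\le e^{-3c\Delta(f)+Cn|S|\zeta^2},\qquad Ee^{\lambda R(f)}\le e^{C\Delta(f)+Cn|S|\zeta^2}.$$

For any $f_0\in\mathcal F$, the inequality $R(\hat f)\le R(f_0)$ gives

$$e^{c\Delta(\hat f)}\le e^{\lambda R(f_0)/2}\Big(\sum_{\mathcal F}e^{2c\Delta(f)-\lambda R(f)}\Big)^{1/2}.$$

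Now apply the Cauchy–Schwarz and Markov inequalities. $\square$

Below, to *fit* a family means to compute this $\hat f$.

*The estimator.* Replace $p$ by $\min(p,d,2)$. The case $p=1$ is covered by Theorem 1, so assume that $1<p\le2$ and $d\ge2$. Set $\varepsilon=\delta^p$ and $b=n\delta^d\varepsilon^2$, with $\delta$ chosen so that $b=1$ or $b=\log n$. Fix $x\in\Omega_1$ and a small constant $\kappa$. The estimate is a local median over a long thin set that follows the level set through $x$. Each of the four steps uses a new part of the sample.

1. Let $\tilde\mu(z)$ be the median of the $Z_i$ over the cell containing $z$ in a cubic grid of mesh $\kappa\delta$. Set
$$\hat w=\sup_{\|z-x\|\le\delta}|\tilde\mu(z)-\tilde\mu(x)|,\qquad N=\lfloor\kappa\hat w/\varepsilon\rfloor.$$
If $N=0$, or if the ball of radius $(3N+2)\delta$ about $x$ leaves $\Omega$, return $\tilde\mu(x)$. Otherwise, for $1\le j\le N$, let $x_j$ minimize $|\tilde\mu(\cdot)-\tilde\mu(x)|$ on the sphere of radius $3j\delta$ about $x$. Let $B_j$ be the ball of radius $\delta$ about $x_j$. These balls are disjoint. Put $x_0=x$, and let $B_0$ be the ball of radius $\delta/10$ about $x$.

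2. For $j\ge1$, let $\mathcal L_j$ consist of the affine functions $\beta_0+\beta\cdot(z-x_j)/\delta$ with coefficients in $\varepsilon\mathbf Z$, $|\beta_0|\le\hat w$ and $\hat w/(8L)\le\|\beta\|\le8L\hat w$. Among the functions $\gamma$ with slopes in $[L^{-1},L]$ and $|\gamma(0)-\tilde\mu(x)|\le\hat w$, let $\Gamma$ be a minimal $\varepsilon$-net for the uniform norm on $[-9L\hat w,9L\hat w]$. On $B_1\cup\dots\cup B_N$, fit the functions whose restriction to each $B_j$ is $\gamma$ composed with a member of $\mathcal L_j$, the same $\gamma\in\Gamma$ being used for all $j$. Denote the result by $\hat\gamma,\hat\ell_1,\dots,\hat\ell_N$.

3. On $B_0$, fit the functions $\hat\gamma(\beta_0+\beta\cdot(z-x)/\delta)$ with coefficients in $\varepsilon\mathbf Z\cap[-1,1]$. Denote the result by $\hat\gamma\circ\hat\ell_0$.

4. Let $\hat\mu(x)$ be the median of the $Z_i$ over
$$S=\bigcup_{j=1}^N\{z\in B_j:\ |\hat\ell_j(z)-\hat\ell_0(x)|\le\varepsilon\},$$
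truncated to $[\tilde\mu(x)-\hat w,\tilde\mu(x)+\hat w]$.

It will be shown that

$$P\big(|\hat\mu(x)-\mu(x)|>Cs\varepsilon\big)\le Ce^{-cbs^2},\qquad s\ge1.\tag{3.7}$$

The error never exceeds one, so $Cs\varepsilon\le1$ may be assumed. Events of probability at most $Ce^{-cbs^2}$ will be ignored. Write $\mu=g\circ u$, shifting $u$ and the argument of $g$ so that $u(x)=0$. Set $a=\|\nabla u(x)\|$ and $w=a\delta$. Let $K$ be a large constant, chosen after $\kappa$.

If $w\le Ks\varepsilon$, then $\mu$ is within $O(Ks\varepsilon)$ of $\mu(x)$ on the ball of radius $2\delta$ about $x$. By Lemma 2, so are the boundedly many cell medians that determine $\hat w$. The truncation in step 4 then gives (3.7).

Suppose that $w>Ks\varepsilon$, and set $R=10L\kappa\delta w/\varepsilon$. Since $p\le2$,

$$R=10L\kappa a\delta^{2-p},\qquad R^{p-1}\le(10L\kappa)^{p-1}a.$$

For small $\kappa$, therefore, $R\le1$ and $\|\nabla u-\nabla u(x)\|\le a/2$ on the ball of radius $R$ about $x$. This ball contains $O((w/\varepsilon)^d)$ cells. By Lemma 2, $|\tilde\mu-\mu|\le C_1\kappa w$ on all of them, where $C_1$ does not depend on $\kappa$. The exceptional probability is at most $C(w/\varepsilon)^d\exp(-cb(w/\varepsilon)^2)$, which can be ignored.

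For small $\kappa$ and large $K$ it follows that $w/(4L)\le\hat w\le2Lw$, that $N\asymp w/\varepsilon$ and that $(3N+2)\delta\le R$. The truncation interval contains $\mu(x)$. Each sphere in step 1 is connected, because $d\ge2$, and $u$ takes both signs on it. Thus $u$ vanishes somewhere on it, and the choice of $x_j$ gives

$$|u(x_j)|\le4LC_1\kappa w\le w/(100L).$$

Let $\ell_j$ be the first order Taylor polynomial of $u$ at $x_j$, $0\le j\le N$. Then $|u-\ell_j|\lesssim\varepsilon$ on $B_j$, and $a/2\le\|\nabla\ell_j\|\le3a/2$. The family in step 2 therefore contains a function within $C\varepsilon$ of $\mu$. Also $\log\#\Gamma\lesssim w/\varepsilon\lesssim N$, and for each $\gamma$ and $j$,

$$\sum_{\ell\in\mathcal L_j}\exp\Big(-cn\int_{B_j}(\gamma\circ\ell-\mu)^2\Big)\le C.\tag{3.8}$$

To see (3.8), use $|\gamma\circ\ell-\mu|\ge|\ell-\gamma^{-1}\circ\mu|/L$ and project $\gamma^{-1}\circ\mu$ onto the affine functions. The sum is then at most $\sum_{i\in\mathbf Z^{d+1}}\exp(-cb\|i-i^*\|^2)$ for some $i^*\in\mathbf R^{d+1}$.

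For fixed $\gamma$ the sum in Lemma 3 factors over $j$, so the logarithm of the whole sum is $O(N)$. Set $\phi=\hat\gamma^{-1}\circ g$, and let $e_j$ be the root mean square of $\hat\ell_j-\phi\circ\ell_j$ on $B_j$. Lemma 3 with $t=bs^2$ gives

$$N^{-1}\sum_{j=1}^Ne_j^2\lesssim s^2\varepsilon^2.\tag{3.9}$$

Choose $j$ with $e_j\lesssim s\varepsilon$. Consider the segments of length $\delta$, parallel to $\nabla\ell_j$, that fill the cylinder of radius $\delta/2$ centered at $x_j$. On each of them the range of $\ell_j$ contains $I=[-w/5,w/5]$. By Fubini's theorem, $\hat\ell_j-\phi\circ\ell_j$ has root mean square $O(s\varepsilon)$ on one of them. On that segment, $\hat\ell_j=\psi\circ\ell_j$ for an affine $\psi:\mathbf R\to\mathbf R$. Hence $\phi-\psi$ has root mean square $O(s\varepsilon)$ on $I$.

For every $j\ge0$, $\ell_j$ maps the uniform distribution on the ball of radius $\delta/10$ about $x_j$ to a distribution on $I$ with density $O(1/w)$. Thus $(\phi-\psi)\circ\ell_j$ has root mean square $O(s\varepsilon)$ on that ball. By equivalence of norms on the affine functions,

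$$\sup_{B_j}|\hat\ell_j-\psi\circ\ell_j|\lesssim e_j+s\varepsilon,\qquad1\le j\le N.\tag{3.10}$$

Apply (3.10) to the chosen $j$, and recall that $s\varepsilon<w/K$. For large $K$, the constraints defining $\mathcal L_j$ give $|\psi'|\asymp1$ and $|\psi|\lesssim w$ on $I$.

Rounding the coefficients of $\psi\circ\ell_0$ now gives a member of the family in step 3 whose root mean square error is $O(s\varepsilon)$. The bound (3.8) holds for that family too. By Lemma 3, $\hat\ell_0-\psi\circ\ell_0$ has root mean square $O(s\varepsilon)$ on $B_0$. Since this difference is affine,

$$|\hat\ell_0(x)-\psi(0)|\lesssim s\varepsilon.\tag{3.11}$$

By (3.10) and (3.11), $|\mu-\mu(x)|\lesssim e_j+s\varepsilon$ on $S\cap B_j$. The lower bound on the slope of $\hat\ell_j$ gives $|S\cap B_j|\lesssim\delta^d\varepsilon/w$. By (3.9), at least half of the indices have $e_j\lesssim s\varepsilon$. For these, $\hat\ell_j$ takes the value $\hat\ell_0(x)$ within distance $\delta/2$ of $x_j$, so $|S\cap B_j|\asymp\delta^d\varepsilon/w$. Consequently $|S|\asymp\delta^d$, and the average of $|\mu-\mu(x)|$ over $S$ is $O(s\varepsilon)$. Lemma 2 now yields (3.7).

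Compute $\hat\mu$ on a grid of mesh $1/n$, and extend it to be piecewise constant. With $b=1$, (3.7) gives the rate $n^{-r_\infty}$ pointwise and in every $L^q$, $q<\infty$. With $b=\log n$, a union bound gives the $L^\infty$ rate. This proves Theorem 2. $\square$

PROOF OF THEOREM 3. The lower bound and the case $\min(p,d)\le2$ were obtained above. The reduction to ranks remains in force.

Suppose that $q\le2$. A ball in $\|\cdot\|_{(p)}$ on a cube in $\mathbf R^d$ has a uniform $\eta$-net of log cardinality $O(\eta^{-d/p})$ [van der Vaart and Wellner (1996), Theorem 2.7.1]. Hence $\mathcal M$ has one of log cardinality $O(\eta^{-d/p}+\eta^{-1})$. By Lemma 3, fitting this net gives squared $L^2$ error of order $\eta^2+(\eta^{-d/p}+\eta^{-1})/n$. Take $\eta=n^{-r_q}$.

Under the assumption of Remark 3, $g$ has bounded $(1+s)$-norm near the range of $u$, so $\eta^{-1}$ is replaced by $\eta^{-1/(1+s)}$. The matching lower bound comes from the argument with linear $u$, letting $g(t)-t$ range over a small ball in $\|\cdot\|_{(1+s)}$.

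For the remaining case, replace $p$ by $\min(p,d)$, so that $2<p\le d$. The idea is to improve an estimate $\gamma\circ v$ of $g\circ u$ repeatedly. The next lemma implies that if the estimate is accurate outside a small set, then a few local changes to $\gamma$ produce a scale on which polynomial fits are accurate everywhere. Its proof is deferred to the end of the paper.

LEMMA 4. *Let $2<p\le d$, $0<\eta<1/2$ and $0<a\le1$. Let $h$ be the largest power of $2$ with $h^p\le\eta a^{p-2}$. Suppose that $\|u\|_{(p)},\|v\|_{(p)}\le L$ on $\Omega_{j+1}$, that $\phi$ has slopes in $[L^{-2},L^2]$, and that $|\phi\circ u-v|\le L\eta$ on $\Omega_{j+1}\setminus E$.*

*Then there are a partition of $\Omega_j$ into dyadic cubes $Q$ of side at least $h$, and functions $\phi_Q$ with slopes in $[(2L^2)^{-1},2L^2]$ and $|\phi_Q-\phi|\le C$, such that:*

*(i) on each dyadic cube of side $h$ in $Q$, $\phi_Q\circ u$ is within $C\eta$ of a polynomial of degree at most $k$;*

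*(ii) $\displaystyle\sum_Q\big|\{t:|\phi_Q(t)-\phi(t)|>C\eta\}\big|\le C\eta h^{-d}\big(|E|\log(1/\eta)+a^d\big)$.*

*The constants depend only on $p,d,L$ and $j$.*

Fix a small $\iota>0$, and take $J=\lceil2/\iota\rceil$ in the reduction. Set

$$\rho=n^{-p/(2p+d)},\qquad\rho_\infty=n^{-2/(4+d)},\qquad q^*=\frac{2p+d}{p-2}.$$

Then $(\rho/\rho_\infty)^{q^*}=n^{-d/(4+d)}$. For $\rho n^\iota\le\eta\le\rho_\infty$, define $a=a(\eta)$ by

$$a^d=n^{\iota p/(p-2)}(\rho/\eta)^{q^*}.\tag{3.12}$$

This choice gives $\eta\le\rho_\infty\le a^2\le1$, hence $h\le a$, and also $n\eta^2h^d\asymp n^\iota$. The main step is to construct an estimator $\mu_\eta$ such that, with probability $1-O(1/n)$,

$$\big|\{z\in\Omega_1:|\mu_\eta(z)-\mu(z)|>C\eta\}\big|\le a^d.\tag{3.13}$$

Suppose that an estimate $\gamma\circ v\in\mathcal M$ is within $\eta$ of $\mu=g\circ u$ on $\Omega_{j+1}$, outside a set whose volume is at most a known number $V$. One round of improvement uses two new parts of the sample, as follows.

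*Candidates.* Apply Lemma 4 with $\phi=\gamma^{-1}\circ g$. The function $g\circ\phi_Q^{-1}-\gamma$ is Lipschitz, and its value at $\phi_Q(t)$ is $O(|\phi(t)-\phi_Q(t)|)$. Call a product of a dyadic cube and an interval $[i\eta,(i+1)\eta)$ a tile. If a Lipschitz function exceeds a large multiple of $\eta$ somewhere on such an interval, it exceeds half that amount on the whole interval. So (ii) shows that $|g\circ\phi_Q^{-1}-\gamma|\lesssim\eta$, except on at most

$$M=Ch^{-d}(V\log n+a^d)$$

tiles $Q\times[i\eta,(i+1)\eta)$ in total.

For $z\in\Omega_j$ and $|t|\le C$, consider all functions $G(z,t)$ obtained from $\gamma(t)$ by substituting bounded constants from $\eta\mathbf Z$ on at most $M$ disjoint tiles, whose cubes have side at least $h$. There are at most $n^{C(M+1)}$ such functions. One of them, $G_0$, is within $C\eta$ of $g(\phi_Q^{-1}(t))$ whenever $z\in Q$.

For each $G$, and on each dyadic cube of side $h$, fit the functions $G(z,\Pi(z))$. Here $\Pi$ runs over the polynomials of degree at most $k$ whose coefficients, in coordinates scaled to the cube, lie in $\eta\mathbf Z$ and are bounded by a large constant. Piece the fits together and truncate to $[0,1]$. This gives a candidate $f_G$.

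For $G=G_0$ and $z\in Q$, the error $|G_0(z,\Pi(z))-\mu(z)|$ is comparable to $|\Pi(z)-\phi_Q(u(z))|$, up to an additive $O(\eta)$. By (i) and Lemma 3, with probability $1-O(1/n)$ the mean square error of the fit on every cube is

$$O\big(\eta^2+\log n/(nh^d)\big)=O(\eta^2).$$

The fitted polynomial is then within $C\eta$ of the polynomial in (i) in root mean square, and hence uniformly. Thus $\sup_{\Omega_j}|f_{G_0}-\mu|\le\eta_1:=C\eta$.

*Selection.* A candidate is chosen by pairwise tests, in the manner of Birgé (1983) and Yatracos (1985). Set $V_1=C(M+1)\log n/(n\eta^2)$. For each ordered pair of candidates $f,f'$ such that $S=\{f>f'+4\eta_1\}$ has volume at least $V_1$, examine the observations in $S$. Discard $f$ if more than half of them have $Z_i\le(f+f')(X_i)/2$. Otherwise discard $f'$.

If one member of the pair is $f_{G_0}$, then the midpoint lies on one side of $\mu$ throughout $S$, at distance at least $\eta_1$. By Lemma 2 and a union bound, $f_{G_0}$ wins all its tests with probability $1-O(1/n)$. There is then a survivor, and every survivor is within $5\eta_1$ of $\mu$ outside a set of volume $2V_1$.

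Take a survivor, and choose a member of $\mathcal M$ that is within $6\eta_1$ of it outside a set of volume $2V_1$. Such choices can be made measurably from a fixed countable subset of $\mathcal M$ that is dense in the uniform norm. The new estimate is within $11\eta_1$ of $\mu$ on $\Omega_j$, outside a set of volume

$$4V_1\lesssim n^{-\iota}(\log n)^2(V+a^d).$$

For large $n$ this volume is at most $n^{-\iota/2}(V+a^d)$.

Start with the constant function $1/2$ and $V=|\Omega|$, and perform $J$ rounds with the same $a$. Each round multiplies $\eta$, and hence $h$, by at most a constant. At the end the exceptional volume is $O(n^{-1}+n^{-\iota/2}a^d)$, which is at most $a^d$. This proves (3.13).

Now construct $\mu_\eta$ for all $\eta=2^{-i}\rho_\infty\ge\rho n^\iota$, $i\ge0$. Choose $\hat\mu\in\mathcal M$ that satisfies every inequality (3.13) in place of $\mu$, with $C$ doubled, and that is within $\rho_\infty\log n$ on $\Omega_1$ of the $L^\infty$ estimator of Theorem 2. With probability tending to one, $\mu$ and all functions sufficiently close to it qualify. On that event, $|\hat\mu-\mu|\le2\rho_\infty\log n$ on $\Omega_1$, and $|\hat\mu-\mu|>C\eta$ on a volume of at most $2a(\eta)^d$. Therefore

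$$\int_{\Omega_1}|\hat\mu-\mu|^q\lesssim(\rho n^\iota)^q+(\log n)^q\sum_\eta\eta^qa(\eta)^d.$$

By (3.12), the summand is proportional to $\eta^{q-q^*}$, so it is largest at one end of the range. The integral is thus at most

$$n^{C\iota}\max\{\rho^q,\ n^{-(2q+d)/(4+d)}\}=n^{C\iota-qr_q},$$

where the constant in the exponent depends only on $p$ and $q$. Since $\iota$ is arbitrary, Theorem 3 follows. $\square$

PROOF OF LEMMA 4. On a segment along which $u$ is monotone and which mostly avoids $E$, $\phi$ nearly agrees with the smooth function $v\circ u^{-1}$. The proof finds such segments for most levels and joins the resulting smooth functions.

*(a) The partition.* The stopping rule is of Calderón–Zygmund type; compare Fefferman and Phong (1978). Let $\lambda_0\ge h$ be the largest power of $2$ with $\lambda_0^p\le\eta$. Call a dyadic cube in $\Omega_j$ of side $\lambda\in[\lambda_0,1]$ active if the oscillation of $u$ on it is at least $K_0\lambda^p$, where $K_0$ is a large constant. The partition consists of the maximal active cubes and the remaining cubes of side $\lambda_0$. On a cube of the second kind take $\phi_Q=\phi$, since $\phi\circ u$ is within $C\eta$ of a constant there.

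Fix a maximal active cube $Q$ of side $\lambda$, taken closed, and let $Q^*$ be its concentric triple. The oscillation of $u$ on $Q$ is $O(\lambda^p)$, because either $\lambda=1$ or the parent of $Q$ is not active.

Dilate $Q$ to a unit cube, multiply $u$ and $v$ by $\lambda^{-p}$, and rescale $\phi$ accordingly. This changes neither $[u]_p$, $[v]_p$ nor the slopes of $\phi$, and the same letters will be kept. Let $E'$ be the image of $E\cap Q^*$, and put $\eta'=\eta/\lambda^p\lesssim1$. The oscillation of $u$ on $Q$ now lies between $K_0$ and $C$. By Taylor's formula, the derivatives of $u$ of orders $1,\dots,k$ are bounded on $Q^*$. These include the second derivatives, since $p>2$.

For a small constant $c_1$, set

$$w_0=\max(a^2,\eta'),\qquad w(t)=w_0+\max_{z\in Q}\big(c_1\|\nabla u(z)\|^2-|u(z)-t|\big)_+.$$

The function $w$ has Lipschitz constant at most one, $w_0\le w\lesssim1$, and

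$$\|\nabla u(z)\|^2\lesssim w(u(z)),\qquad z\in Q.\tag{3.14}$$

Because $w$ is positive and Lipschitz, $\mathbf R$ has a cover of bounded overlap by intervals $I=[t_I-w_I/4,t_I+w_I/4]$, where $w_I=w(t_I)$. There is a subordinate smooth partition of unity $\chi_I\ge0$ with $|\chi_I^{(i)}|\lesssim w_I^{-i}$ [Hörmander (1983), Theorem 1.4.10].

*(b) Crossing segments.* Say that $I$ is *crossed* if there are a number $\ell\lesssim w_I^{1/p}$ and a family of parallel segments in $Q^*$ with two properties:

- the segments fill a set of volume at least $cw_I^{d/2}$;
- $u$ maps each segment onto $I$, with derivative $\asymp w_I/\ell$ along it.

The claim is that every $I$ meeting $u(Q)$ is crossed, apart from a bounded number of intervals with $w_I\le2w_0$. Write $t=t_I$ and $w=w_I$.

Suppose first that $w>2w_0$. Then there is $z\in Q$ such that $\beta=\|\nabla u(z)\|$ satisfies $c_1\beta^2\ge w/2+|u(z)-t|$. In particular, $I$ lies within $2c_1\beta^2$ of $u(z)$. On a ball of radius $c_2\beta$ about $z$, the gradient of $u$ is within $\beta/2$ of $\nabla u(z)$. The constant $c_2$ does not depend on $c_1$.

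Consider the chords of this ball that are parallel to $\nabla u(z)$ and pass within $c_2\beta/20$ of $z$. Along each, $u$ takes every value within $c_2\beta^2/10$ of $u(z)$. If $c_1\le c_2/20$, each chord therefore contains a segment that is mapped onto $I$. These segments have length $\asymp\ell:=w/\beta\lesssim\sqrt w\lesssim w^{1/p}$. They fill a volume $\asymp\beta^{d-2}w\gtrsim w^{d/2}$. So $I$ is crossed.

To treat $w\le2w_0$, let $f(\sigma)$ be the restriction of $u$, parametrized by arc length, to a segment joining a minimum point and a maximum point of $u$ on $Q$. If $K_0$ is large, Taylor's formula shows that $\max_{1\le i\le k}|f^{(i)}(\sigma)|\ge1$ at every $\sigma$. The segment therefore splits into boundedly many pieces, on each of which $|f^{(i_0)}|\asymp1$ for some $1\le i_0\le k$. Let $\Sigma$ consist of the endpoints of the pieces and the zeros, on each piece, of $f',\dots,f^{(i_0-1)}$. By Rolle's theorem, $\Sigma$ has bounded cardinality.

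Let $R=R(\sigma)>0$ be the distance from $\sigma$ to $\Sigma$. Call a derivative of $f$ stable on a piece if its absolute value varies by at most a constant factor on each interval $[\sigma-R/2,\sigma+R/2]$ in that piece. The derivative $f^{(i_0)}$ is stable. Suppose that $1\le i<i_0$ and that $f^{(i+1)}$ is stable. Since $f^{(i)}$ has no zero on such an interval, $|f^{(i)}(\sigma)|\gtrsim R|f^{(i+1)}(\sigma)|$. The logarithmic derivative of $f^{(i)}$ is therefore $O(1/R)$, and so $f^{(i)}$ is stable.

By induction, $f'$ is stable and $R^i|f^{(i)}(\sigma)|\lesssim R|f'(\sigma)|$ for $1\le i\le i_0$. In particular $R^{i_0}\lesssim R|f'(\sigma)|$. Since $R$ and the higher derivatives are bounded,

$$R^p+\sum_{i=1}^kR^i|f^{(i)}(\sigma)|\lesssim A:=R|f'(\sigma)|.\tag{3.15}$$

By Taylor's formula and (3.15), $f(\sigma)$ is within $CA$ of the finite set $f(\Sigma)$.

Set aside the intervals with $w_I\le2w_0$ whose centers are within $C_2w_0$ of $f(\Sigma)$, where $C_2$ is large. There are boundedly many. Let $I$ be any other interval with $w\le2w_0$ that meets $u(Q)$. Since $f(\Sigma)$ contains both endpoints of $u(Q)$, $t=f(\sigma)$ for some $\sigma$. At this point $A\ge cC_2w$.

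For large $C_2$, stability of $f'$ gives a subsegment that is mapped onto $[t-w,t+w]$. Its length is $\asymp\ell:=Rw/A$, and the derivative along it is $\asymp w/\ell$. By (3.15), $\ell^p\lesssim A(w/A)^p\le w$. By (3.14), $\|\nabla u\|\lesssim\sqrt w$ on the subsegment, and hence $\ell\gtrsim\sqrt w$.

Translate the subsegment perpendicularly by at most $c_3\sqrt w$. This changes $u$ by $O(c_3w)$. After the subsegment is rescaled to unit length, the restrictions of $(u-t)/w$ to the translates have bounded values and bounded $[\cdot]_p$. They therefore have bounded second derivatives, and their first derivatives differ by $O(\sqrt{c_3})$. For small $c_3$, each translate contains a segment mapped onto $I$ with derivative $\asymp w/\ell$. These segments fill a volume $\asymp\ell w^{(d-1)/2}\gtrsim w^{d/2}$. This proves the claim.

*(c) Local replacements for $\phi$.* If $I$ does not meet $u(Q)$, set $\phi_I=\phi$. For every other $I$, again writing $t=t_I$ and $w=w_I$, a function $\phi_I$ on $I$ will be chosen such that

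$$s\mapsto\big(\phi_I(t+ws)-\phi(t)\big)/w\quad\text{has bounded }(p)\text{-norm on }[-\tfrac14,\tfrac14].\tag{3.16}$$

The *cost* of $I$ is the measure of the set where $|\phi_I-\phi|>L^2\eta'$. Put $E_I=E'\cap\{u\in I\}$. If $I$ is crossed, Fubini's theorem provides a crossing segment of which $E_I$ occupies a fraction $\tau\lesssim|E_I|w^{-d/2}$. Let $\kappa$ be a small constant.

Suppose that $I$ is crossed, $\tau\le\kappa$ and $\eta'\le\kappa w$. Define $\phi_I=v\circ u^{-1}$, with both functions restricted to the chosen segment. Rescale the segment to unit length. The functions $(u-t)/w$ and $(v-\phi(t))/w$ then have bounded $[\cdot]_p$, because $\ell^p\lesssim w$. The first is bounded and has derivative $\asymp1$. The second is bounded on at least half of the segment. By the Remez inequality, a polynomial of degree $k$ that is bounded on a subset of $[0,1]$ of measure $1/2$ has bounded coefficients. Applied to the Taylor polynomials, this shows that both functions have bounded $(p)$-norm, and (3.16) follows.

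Moreover, $|\phi_I-\phi|\le L\eta'$ outside a subset of $I$ of measure $O(\tau w)$, so the cost is $O(\tau w)$. Since $\phi_I-\phi$ is Lipschitz, $|\phi_I-\phi|\le C\kappa w$ on all of $I$. Comparing difference quotients over a length $\sqrt\kappa\,w$, and using $|\phi_I''|\lesssim1/w$, shows that $\phi_I'$ is within $C\sqrt\kappa$ of $[L^{-2},L^2]$. These constants do not depend on $\kappa$.

In all other cases, let $\phi_I$ be the convolution of $\phi$ with a fixed smooth probability density rescaled to $[-\kappa w,\kappa w]$. Then (3.16) holds with a bound depending on $\kappa$, the slopes lie in $[L^{-2},L^2]$, and $|\phi_I-\phi|\le L^2\kappa w$. If $\eta'>\kappa w$, the cost is zero. Otherwise it is at most $w$, and there are two possibilities. Either $I$ is crossed and $\tau>\kappa$, so that the cost is again $O(\tau w)$. Or $I$ was set aside in (b), so that $\eta'/\kappa\le w\le2w_0$, which forces $w_0=a^2>\eta'$.

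The sets $E_I$ have bounded overlap, and $w_I\ge w_0$. The total cost is therefore at most a constant times

$$|E'|\,w_0^{1-d/2}+a^2\,1_{\{a^2>\eta'\}}.\tag{3.17}$$

*(d) Proof of (i).* Set $\phi_Q=\sum_I\chi_I\phi_I$. Then $|\phi_Q-\phi|\lesssim1$, and almost everywhere

$$\phi_Q'=\sum_I\chi_I\phi_I'+\sum_I\chi_I'(\phi_I-\phi).$$

The second sum is $O(\kappa)$. For small $\kappa$, $\phi_Q$ thus has the required slopes.

Let $z\in Q$, $t=u(z)$ and $w=w(t)$. By (3.14) and the bounds on the higher derivatives, $y\mapsto(u(z+\sqrt w\,y)-t)/w$ has bounded $(p)$-norm for $\|y\|\le c$. By (3.16), $s\mapsto(\phi_Q(t+ws)-\phi(t))/w$ has bounded $(p)$-norm where $|s|\le1/2$ and $t+ws\in u(Q)$. Composing these maps and undoing the scaling gives

$$[\phi_Q\circ u]_p\lesssim w^{1-p/2}\le w_0^{1-p/2}$$

on the part of $Q$ within $c\sqrt{w_0}$ of $z$. The rescaled side $h'=h/\lambda$ satisfies

$$h'^p\le\eta'a^{p-2}\le\eta'w_0^{p/2-1}\le w_0^{p/2}.$$

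The same bound on the seminorm, with a larger constant, therefore holds on each cube of side $h'$. The Taylor remainder on such a cube is $O(h'^pw_0^{1-p/2})=O(\eta')$. This is (i).

*(e) Proof of (ii).* Recall that $h'^d\asymp\eta'^{d/p}(a^2)^{d/2-d/p}$. Since $2<p\le d$,

$$\eta'w_0^{d/2-1}=\eta'\,w_0^{d/p-1}\,w_0^{d/2-d/p}\ge\eta'^{d/p}(a^2)^{d/2-d/p}\asymp h'^d.$$

When $a^2>\eta'$, also $a^2/\eta'\le(a^2/\eta')^{d/p}\asymp a^d/h'^d$. Hence (3.17) is at most $C\eta'h'^{-d}(|E'|+a^d)$. In the original units, the set where $|\phi_Q-\phi|>L^2\eta$ has measure at most

$$C\eta h^{-d}\big(|E\cap Q^*|+a^d|Q|\big).$$

There are $O(\log(1/\eta))$ side lengths, and the cubes $Q^*$ of any one side length have bounded overlap. Summing over $Q$ gives (ii). $\square$

## REFERENCES

ARIAS-CASTRO, E. and DONOHO, D. L. (2009). Does median filtering truly preserve edges better than linear filtering? *Ann. Statist.* **37** 1172–1206.

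BARAUD, Y. and BIRGÉ, L. (2014). Estimating composite functions by model selection. *Ann. Inst. H. Poincaré Probab. Statist.* **50** 285–314.

BIRGÉ, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. verw. Gebiete* **65** 181–237.

CHAUDHURI, P. (1991a). Nonparametric estimates of regression quantiles and their local Bahadur representation. *Ann. Statist.* **19** 760–777.

CHAUDHURI, P. (1991b). Global nonparametric estimation of conditional quantile functions and their derivatives. *J. Multivariate Anal.* **39** 246–269.

CRYER, J. D., ROBERTSON, T., WRIGHT, F. T. and CASADY, R. J. (1972). Monotone median regression. *Ann. Math. Statist.* **43** 1459–1469.

FEFFERMAN, C. and PHONG, D. H. (1978). On positivity of pseudo-differential operators. *Proc. Nat. Acad. Sci. U.S.A.* **75** 4673–4674.

HÖRMANDER, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer, Berlin.

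HOROWITZ, J. L. and MAMMEN, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.* **35** 2589–2619.

JUDITSKY, A. B., LEPSKI, O. V. and TSYBAKOV, A. B. (2009). Nonparametric estimation of composite functions. *Ann. Statist.* **37** 1360–1404.

KOENKER, R. (2005). *Quantile Regression*. Cambridge Univ. Press.

MARICHAL, J.-L. (2002). On order invariant synthesizing functions. *J. Math. Psych.* **46** 661–676.

STONE, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* **8** 1348–1360.

STONE, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

TRUONG, Y. K. (1989). Asymptotic properties of kernel estimators based on local medians. *Ann. Statist.* **17** 606–617.

TSYBAKOV, A. B. (1997). On nonparametric estimation of density level sets. *Ann. Statist.* **25** 948–969.

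TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

WENDT, P. D., COYLE, E. J. and GALLAGHER, N. C. (1986). Stack filters. *IEEE Trans. Acoust. Speech Signal Process.* **34** 898–911.

YATRACOS, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.

ZHANG, T. (2006). Information-theoretic upper and lower bounds for statistical estimation. *IEEE Trans. Inform. Theory* **52** 1307–1321.
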